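# Affinity Clustering: The Whole Hierarchy in O(log\* n) Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity clustering builds a hierarchy from the rounds of Borůvka's minimum spanning tree algorithm. Its implementation for sparse graphs, due to Bateni *et al.* [1], executes those rounds one after another. It takes $O(\log n)$ MapReduce rounds with a Distributed Hash Table (DHT) and $O(\log^2 n)$ rounds without one.

We show that the levels need not be computed in sequence. For the original minimum-edge rule, with $n^\delta$ memory per machine and linear total space, we compute the exact hierarchy in $O(\log^* n)$ rounds with a DHT, with high probability. The number of rounds is constant once the total space exceeds $n$ by any fixed iterate of the logarithm. The algorithm also improves the linear-space bounds for minimum spanning forest and connectivity in this model, previously $O(\log\log n)$ and $2^{O(\log^* n)}$. On forests it takes $O(\alpha(n))$ rounds, where $\alpha$ is the inverse Ackermann function.

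Without a DHT we obtain $O(\log n)$ rounds, which is optimal under the one-cycle-versus-two-cycles conjecture. We also show that an edge update causes at most six splits and merges per level, and we maintain all levels in polylogarithmic amortized time per update.

## 1 Introduction

Hierarchical clustering of very large graphs is usually limited by the number of synchronous rounds it needs. Bateni *et al.* [1] proposed *affinity clustering* for this reason. In each round, every cluster selects its lightest outgoing edge, and clusters merge along the selected edges. The method scales to trillions of edges and remains in use, for example in filtering training data [6].

For dense graphs, [1] computes the hierarchy in a constant number of rounds by moving the minimum spanning tree to one machine. When the vertices do not fit on one machine, it simulates Borůvka's rounds in order. This may seem unavoidable. Faster spanning tree algorithms are free to contract edges in any safe order, whereas the output of affinity clustering is the order itself.

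We remove this bottleneck, and then speed up the spanning tree computation that remains. Our contribution has four parts.

First, we show that the hierarchy has small summaries. A subtree that meets the rest of the spanning tree in $b$ vertices can be replaced, using only local information, by a labeled tree with $O(b\log n)$ edges. No remaining edge changes its round (Theorem 4).

Second, we give distributed algorithms with $n^\delta$ memory per machine and linear total space. With a DHT, the hierarchy takes $O(\log^* n)$ rounds with high probability (Theorem 5). Without one, it takes $O(\log n)$ rounds deterministically (Theorem 6).

Third, we go below $\log^* n$ on forests. With a DHT, their components and their affinity hierarchy take $O(\alpha(n))$ rounds in linear space, or $O(1)$ rounds in space $O(n\log^* n)$, with high probability (Theorem 8).

Finally, we show that changes to the input do not multiply from one level to the next. This gives an exact fully dynamic algorithm (Theorem 12).

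**Table 1:** Rounds with $n^\delta$ memory per machine and linear total space. The earlier bounds are the best we know of.

| Problem | Earlier | This paper |
|---|---|---|
| Affinity hierarchy, with DHT | $O(\log n)$ [1] | $O(\log^* n)$ |
| Minimum spanning forest, with DHT | $O(\log\log n)$ [4] | $O(\log^* n)$ |
| Connectivity, with DHT | $2^{O(\log^* n)}$ expected [17] | $O(\log^* n)$ |
| Forest connectivity, with DHT | $O(\log^* n)$ [17] | $O(\alpha(n))$ |
| Affinity hierarchy, without DHT | $O(\log^2 n)$ [1] | $O(\log n)$ |

Our results concern the minimum-edge rule, and not the average and complete variants tested in [1]. We prove no lower bound for algorithms with a DHT. Whether constant rounds and strictly linear space are possible together on the sparsest graphs remains open.

## 2 Related Work

Two lines of work are closest to ours. The first studies MapReduce with a DHT, formalized by Behnezhad *et al.* [4] as the *Adaptive Massively Parallel Computation* (AMPC) model. The same authors [5] find a minimum spanning forest in constant rounds with a polylogarithmic space overhead on sparse graphs. We use their Prim searches stopped by random ranks. Latypov *et al.* [17] study connectivity in linear space. Besides the bounds in Table 1, they solve forests in $O(k)$ rounds and space $O(n\log^{(k)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm.

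Our edge filter rests on the sampling lemma of Karger, Klein and Tarjan [16]. Filtering against a forest grown only up to a size limit is an idea of Pettie and Ramachandran [19], from the PRAM setting. We show how to build and apply such a filter in constant rounds, at a cost logarithmic in the size limit. Inverse Ackermann trade-offs are familiar from range queries [2] and path compression [21], and our forest algorithm follows that pattern.

The second line studies single-linkage dendrograms. We use the Horton–Strahler order [22] of their nodes. For paths, the relation between this order and repeated passage to local extrema appears in [25], and a related contraction is used to build dendrograms in [20]. Adding a tree edge interleaves two root paths of the dendrogram, a fact used in parallel [8] and dynamic [7] algorithms. Our tree partition is that of Gazit, Miller and Teng [9]; see [12] for tree contraction in AMPC.

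## 3 Minimum Spanning Tree-Based Clusterings

The input is a simple graph $G$ with $n$ vertices and $m$ edges. The weights $w(e)$ are distinct, with ties broken by a fixed rule, and each fits in $O(1)$ words. We write $T$ for the minimum spanning forest (MSF). Logarithms are in base two.

**Borůvka's algorithm and the affinity hierarchy:** The clusters start as single vertices. In each round, every cluster with an outgoing edge selects its lightest one, and clusters merge along all selected edges. The edges selected over all rounds form $T$, and running the process on $T$ gives the same clusters as running it on $G$ [1, Theorem 9].

Let $r(e)$ be the round in which $e\in T$ is selected. The clusters at *level* $k$ are the components of $F_k=\{e\in T:r(e)\le k\}$. The *hierarchy* has a node for each cluster at each level, until its component of $G$ has become one cluster. Each node points to the cluster containing it at the next level. Within a component the number of clusters at least halves per round, so there are at most $2n$ nodes. Computing the hierarchy means producing $T$, $r$ and these pointers.

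**Kruskal's algorithm and blocks:** The *block* $B(v,t)$ is the component of $v$ among the edges lighter than $t$. Blocks are thus the single-linkage clusters. The *sides* of an edge $e=uv\in T$ are $B(u,w(e))$ and $B(v,w(e))$. Kruskal's algorithm merges them at time $w(e)$, and $e$ is the lightest edge leaving either one.

## 4 Guaranteed Properties of Affinity Clustering

We first express $r(e)$ without reference to earlier rounds. For $a,b\in\{-\infty,0,1,\dots\}$ define

$$a\oplus b=\begin{cases}\max(a,b)&\text{if }a\ne b,\\ a+1&\text{if }a=b,\end{cases}$$

where $-\infty+1=-\infty$. This operation is nondecreasing in each argument. It satisfies $a\oplus b\ge\max(a,b)$ and $2^{a\oplus b}\le 2^a+2^b$.

**Definition 1.** *A* labeled forest *is a forest with distinct edge weights and a label in $\{-\infty,0,1,\dots\}$ at each vertex. The* order *$o(B)$ of a one-vertex block is its label. The block formed from sides $B$ and $B'$ has order $o(B)\oplus o(B')$, and the edge joining them has* value *$1+\min(o(B),o(B'))$.*

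Labels let us contract part of a forest while remembering its effect on the rest.

**Lemma 1.** *Each of the following operations preserves the orders of both sides of every remaining edge.*

*(a) Contract a block $B$ to one vertex with label $o(B)$.*

*(b) Let $e=uv$ have sides $B\ni u$ and $B'\ni v$, with $o(B)<o(B')$ or $o(B)=-\infty$. Contract $B$ and $e$ into $v$, keeping the label of $v$.*

**Theorem 2.** *If all labels are $0$, the value of every edge $e\in T$ is $r(e)$.*

The next lemma says that orders computed on part of a forest are lower bounds for the true orders. It also limits the effect of a single edge.

**Lemma 3.** *Add an edge between two trees of a labeled forest. Then $o(B(v,t))$ does not decrease, for any $v$ and $t$. For each $k$, at most two old edges change from a value at most $k$ to a value above $k$.*

Now consider a machine that holds only a subtree. As the block of a boundary vertex grows, it absorbs many interior blocks. An interior block matters to the outside only if it raises the locally computed order, which happens $O(\log n)$ times.

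**Theorem 4.** *Let $T$ be a labeled forest with $\sum_v2^{\mathrm{label}(v)}\le n$. Let $Q$ be a subtree, and let $\partial$ be the set of vertices of $Q$ incident to an edge outside $Q$. Given only $Q$ and $\partial$, one can contract all but at most $|\partial|(\log n+2)$ edges of $Q$, report the values in $T$ of the contracted edges, and relabel the contracted vertices. Every remaining edge of $T$ keeps its value, and $\sum_v2^{\mathrm{label}(v)}$ does not increase.*

All proofs are in the appendix.

## 5 Distributed Algorithms

**Theoretical Model.** Fix $\delta\in(0,1)$, let $S=n^\delta$, and let $m+n\le M\le n^2$. There are $O(M/S)$ machines, each with $O(S)$ words of $O(\log n)$ bits. We call this *total space* $O(M)$. In MPC, a machine sends and receives $O(S)$ words per round. In AMPC [4], it makes $O(S)$ adaptive reads from a DHT written in the previous round, and $O(S)$ writes to the next one. Lookups therefore count against the space bound, which applies to each round separately.

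Sorting, prefix sums and aggregation by key take $O(1)$ rounds deterministically in both models [10, 11]. *With high probability* (w.h.p.) means with probability $1-n^{-c}$ for any fixed $c$. Hidden constants depend on $\delta$ and $c$.

**Theorem 5.** *In AMPC with total space $O(M)$, the MSF, the connected components and the affinity hierarchy of $G$ can be computed w.h.p. in*

$$O\big(1+\log^*n-\log^*(M/n)\big)$$

*rounds. In particular, $O(\log^*n)$ rounds suffice with space $O(m+n)$, and $O(k)$ rounds suffice with space $O(m+n\log^{(k)}n)$ for each fixed $k$.*

**Theorem 6.** *In MPC with total space $O(m+n)$, the affinity hierarchy can be computed deterministically in $O(\log n)$ rounds.*

The hierarchy reveals the number of components. Theorem 6 is therefore optimal under the conjecture that telling one cycle from two takes $\Omega(\log n)$ MPC rounds (see [24]).

### 5.1 From The Spanning Forest To The Hierarchy

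To *root* a forest is to choose a root in each tree and tell every vertex its root, its parent and the size of its subtree. Given a rooted forest, we cut it into pieces that fit on one machine, apply Theorem 4 to every piece, and repeat a constant number of times.

**Lemma 7.** *In either model, the affinity hierarchy can be computed from $T$ by rooting $O(1)$ forests with $O(n)$ vertices each, together with $O(1)$ deterministic rounds of total space $O(n)$.*

### 5.2 Inverse Ackermann Round Algorithm For Forests

Let $A_0(x)=2x$. For $j\ge1$ let $A_j(0)=1$ and $A_j(i+1)=A_{j-1}(A_j(i))$. Define

$$\lambda_j(x)=\min\{i\ge0:A_j(i)\ge x\},\qquad \alpha(n)=\min\{k\ge1:\lambda_k(n)\le3\}.$$

Thus $\lambda_0(x)=\lceil x/2\rceil$, $\lambda_1(x)=\lceil\log x\rceil$ and $\lambda_2(x)=\log^*x$.

**Theorem 8.** *Let $1\le k\le\alpha(n)$. In AMPC, a forest with $O(n)$ vertices can be rooted, and its affinity hierarchy computed, w.h.p. in $O(k)$ rounds with total space $O(n\lambda_k(n))$.*

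Euler tours reduce rooting to shrinking a collection of directed cycles. A cycle shrinks when sampled nodes walk to the next sampled node. The difficulty is that the right sampling rate depends on the unknown length of the cycle. However, trying a rate costs at most one pass around the cycle, whatever the rate. We therefore try a very sparse sequence of rates at once, keep the sparsest nonempty sample, and use a denser sequence in the next stage.

---
**Algorithm 1** Stage $j$ of cycle shrinking

1. Each node independently draws a height $h$ with $\Pr[h\ge i]=1/A_j(i)$.
2. For each $i$, every node of height at least $i$ walks to the next such node. It leaves a record for $i$ at itself and at each node in between.
3. Each node keeps its record with the largest $i$. Each cycle is replaced by the cycle of its nodes of maximum height.
---

**Lemma 9.** *Run stage $j\ge1$ on a cycle of length $\ell\ge2$. The expected total length of the walks is at most $3\ell\lambda_j(\ell)$. The new length $\ell'$ satisfies $\mathbb E[\ell'\lambda_{j-1}(\ell')]\le4\ell\lambda_j(\ell)$.*

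We run stages $k,k-1,\dots,1$. After them, every node can afford to walk around its whole cycle.

### 5.3 Iterated Logarithmic Round Algorithm For General Graphs

Suppose that $K$ words of space are available per vertex. We raise this to about $2^{\sqrt K}$ in a constant number of rounds.

Fix a size limit $L$. For a node $v$, let $\tau(v)$ be the least $t$ such that the edges of weight at most $t$ connect $v$ to at least $L$ nodes, counting $v$. Put $\tau(v)=\infty$ if there is no such $t$. Then $|B(v,t)|<L$ exactly when $t\le\tau(v)$.

**Lemma 10.** *Consider a graph with $N$ nodes, maximum degree three and distinct weights. Let $4\le L\le\lceil S^{1/5}\rceil$ and $N\log L=O(M)$. In $O(1)$ AMPC rounds we can compute the following w.h.p.*

1. *All values $\tau(v)$.*
2. *A table that decides with $O(1)$ reads whether $v\in B(u,t)$, for any $u,v$ and $t\le\tau(u)$.*
3. *A set $R$ of MSF edges, each having a side with fewer than $L$ nodes, and for each node a* leader *connected to it in $R$. Each component with fewer than $L$ nodes has one leader. The other components have $O(N/L)$ leaders in total.*

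To apply this to a graph $H$ with larger degrees, replace each vertex $v$ by a path of $1+\deg_H(v)$ nodes. The first node represents $v$, and each other node takes one of its edges. The path edges are *dummy* edges, lighter than all real ones. Call the result $\widehat H$. The *$H$-volume* of a vertex set is the number of its nodes in $\widehat H$.

Applying Lemma 10 to $\widehat G$ would cost $m\log L$, so we first thin the edges. Below, $K_0$ is a large constant.

---
**Algorithm 2** One contraction phase

**Input:** A multigraph $G$ with at most $M$ edges and at most $M/K$ vertices, where $K_0\le K<S^{1/5}$.

1. Set $L=\min\{2^{\lfloor\sqrt K\rfloor},\lceil S^{1/5}\rceil\}$.
2. Form $H$ by keeping each edge independently with probability $1/\sqrt K$. Apply Lemma 10 to $\widehat H$.
3. Form $G'$ by adding to $H$ every edge $e=uv$ for which the blocks $B_H(u,w(e))$ and $B_H(v,w(e))$ differ and at least one has $H$-volume below $L$.
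4. Apply Lemma 10 to $\widehat{G'}$ and output the real edges of $R$.
5. In $G$, identify vertices with the same leader. Delete loops and isolated vertices.
---

Step 3 may omit MSF edges that join two large blocks. These stay in $G$ for later phases. Omitting them is what lets us avoid computing the full MSF of the sample.

**Lemma 11.** *W.h.p., Algorithm 2 takes $O(1)$ rounds and total space $O(M)$, and leaves at most $M/L$ vertices. The MSF of $G$ is the union of the output edges and the MSF of the remaining graph.*

## 6 Dynamic Algorithm

A changed cluster can alter several selected edges, so the effect of one update might be expected to grow geometrically with the level. Lemma 3 rules this out.

**Theorem 12.** *Inserting or deleting an edge of $G$ changes each $F_k$ by at most six edges. Given the changes to the MSF, all levels can be maintained deterministically in $O(\log^2n)$ worst-case time per update and $O(n\log n)$ space. For any level, the size of a vertex's cluster, and whether two vertices share a cluster, can be reported in $O(\log n)$ time.*

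The MSF of an initially empty graph can be maintained deterministically in $O(\log^4n)$ amortized time per update [15]. The same bound therefore holds for exact affinity clustering. Any other dynamic MSF algorithm, such as the worst-case one in [18], can be used instead.

## A Appendix

### A.1 Section 4

*Proof of Lemma 1.* (a) Every edge leaving $B$ is heavier than every edge inside it. So $B$ is complete before it merges with anything else, and later merges depend on it only through $o(B)$.

(b) Every edge other than $e$ that leaves $B$ is heavier than $e$. Before time $w(e)$, the merges outside $B$ are therefore the same in the old and new forests. At time $w(e)$, the block of $v$ in the old forest gets order $o(B)\oplus o(B')=o(B')$, which is its order in the new forest. From then on the blocks correspond, have equal orders, and merge along the same edges. ∎

*Proof of Theorem 2.* With all labels $0$, a block has order $0$ exactly when it is a single vertex. An edge has $\{u\}$ as a side exactly when it is the lightest edge at $u$. So the edges of value $1$ are those selected in round one.

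Use Lemma 1(b) to contract, one at a time, each edge with one side of order $0$ and the other of positive order. All labels are still $0$. Each remaining edge of value $1$ has two single-vertex sides, so its endpoints form a block of order $1$. Contract these blocks by Lemma 1(a).

We have now contracted exactly the clusters of round one. The lightest edge of each nontrivial cluster had two single-vertex sides, so every vertex that is not isolated now has label $1$. The remaining edges have kept their values. Lowering these labels to $0$ lowers all values by one, and induction on the number of rounds completes the proof. ∎

*Proof of Lemma 3.* Let $e=xy$ be the new edge. The only blocks affected are those containing $x$ or $y$ after time $w(e)$.

In the old forest, suppose that after this time the block of $x$ absorbs $B_1,B_2,\dots$ along edges $g_1,g_2,\dots$. No $B_i$ contains $x$ or $y$. Hence $B_i$ is also a side of $g_i$ in the new forest, with the same order. In the new forest, the order of the block of $x$ undergoes the same operations $a\mapsto a\oplus o(B_i)$, interleaved with additional ones. Since $\oplus$ is monotone and $a\oplus b\ge a$, this order is always at least the old one. The same holds for $y$.

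Suppose the value of $g_i$ changes from at most $k$ to above $k$. Then $o(B_i)\ge k$, and the old block of $x$ has order below $k$ just before $g_i$. Just after $g_i$, that old block has order at least $k$. So this happens for at most one $i$, and likewise for at most one edge in the tree of $y$. ∎

*Proof of Theorem 4.* Compute blocks and orders in $Q$ alone. Call a block of $Q$ *closed* if it avoids $\partial$. No edge outside $Q$ touches a closed block, so it is also a block of $T$, at the same times and with the same order. The values of the edges inside it are thus known. If $\partial$ is empty, this covers all of $Q$.

Otherwise, each maximal closed block $B$ is a side of an edge $e_B\in Q$ whose other side $B'$ in $Q$ meets $\partial$. There are two cases.

- If $o(B)<o(B')$ in $Q$, or $o(B)=-\infty$, the same condition holds in $T$ by repeated use of Lemma 3. We report the value $1+o(B)$ for $e_B$ and apply Lemma 1(b).
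- Otherwise we apply Lemma 1(a) to $B$ and keep $e_B$.

These operations preserve the orders of the sides of all remaining edges. They also leave the other maximal closed blocks as sides of their edges, so they can be performed in succession. They remove no vertex of $\partial$. Since $2^{o(B)}\le\sum_{v\in B}2^{\mathrm{label}(v)}$, the sum in the statement does not increase.

It remains to count the kept edges. By the last inequality, all orders lie in $\{-\infty,0,\dots,\lfloor\log n\rfloor\}$. A kept edge $e_B$ has $o(B)\oplus o(B')>o(B')$, so in $Q$ it strictly raises the order of the block of some vertex of $\partial$. This happens at most $\log n+1$ times per such vertex. Every other kept edge has two sides that meet $\partial$, and there are at most $|\partial|-1$ of those. ∎

### A.2 Section 5.1

*Proof of Lemma 7.* Let $s=\lfloor\sqrt S\rfloor$.

**Partition.** Consider a rooted forest with $N$ vertices and maximum degree three. Let $q(v)=\lfloor\mathrm{size}(v)/s\rfloor$. Call $v$ *critical* if $q(v)\ge1$ and $q(v)>q(c)$ for every child $c$. Cut the edges from critical vertices to their children, and call the resulting components *pieces*.

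The values $q(c)$ of the children of $v$ sum to at most $q(v)$. By induction, a subtree with $q(v)\ge1$ contains at most $2q(v)-1$ critical vertices. So $O(N/s)$ edges are cut.

Each piece has at most $s$ vertices. This is clear if its top vertex $u$ has $q(u)=0$. Otherwise, descend from $u$ through children with the same value of $q$ until reaching a critical vertex $c$. The piece contains no proper descendant of $c$, so it has at most $\mathrm{size}(u)-\mathrm{size}(c)+1\le s$ vertices. Rooting the forest of pieces names each piece, and sorting by name places each piece on one machine.

**Round numbers.** Start from $T$ with all labels $0$. Split each vertex of degree above three into a path whose edges are lighter than all current edges. One copy keeps the label and the others get $-\infty$. By Lemma 1(a), this preserves all values.

Partition the forest, apply Theorem 4 to every piece, and drop isolated vertices. The pieces are disjoint, so treating them simultaneously is the same as treating them in succession. Their boundaries have total size $O(N/s)$, and therefore $O(N\log n/s)$ edges remain.

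After $O(1/\delta)$ repetitions the forest has fewer than $s$ vertices, and one machine finishes. Each edge of $T$ has its value reported when it is contracted. By Theorem 2, this value is $r(e)$.

**Pointers.** Root $T$. Let $\rho(v)$ be the round of the edge from $v$ to its parent, with $\rho=\infty$ at roots. Name a level-$k$ cluster $(k,v)$, where $v$ is its top vertex. This name occurs exactly when $k<\rho(v)$; for a root we stop at the largest round in its tree. The parent of $(k,v)$ is $(k+1,v)$ if $k+1<\rho(v)$. Otherwise it is $(k+1,u)$, where $u$ is the nearest ancestor of $v$ with $\rho(u)>\rho(v)$.

To find these ancestors, reduce degrees by inserting vertices with $\rho=0$, and partition as above. Each query is either answered within its piece or passed to the critical vertex just above the piece.

For each critical $c$ and each $k\le\log n$, we thus need the nearest ancestor of $c$, possibly $c$ itself, with $\rho>k$. The piece of $c$ either finds it or links the pair $(c,k)$ to $(c',k)$, where $c'$ is the critical vertex just above that piece. These links form a forest with $O(n\log n/s)$ nodes, in which each tree has exactly one node that knows the answer. Rooting this forest and aggregating by root distributes the answers. ∎

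*Proof of Theorem 6.* The MSF can be computed deterministically in $O(\log n)$ steps of a priority CRCW PRAM with $O(m+n)$ processors [3]. Each step is simulated by sorting in $O(1)$ MPC rounds [10, 11]. Pointer jumping on Euler tours roots a forest in $O(\log n)$ steps with linearly many processors [23]. Now apply Lemma 7. ∎

### A.3 Section 5.2

Here and in A.4 we use the following scheduling fact. Suppose a batch of tasks only reads the previous DHT, each task uses at most $\sqrt S$ words, and together they use $O(M)$ words. Assign the tasks to machines independently at random. By a Chernoff bound, every machine gets load $O(S)$ w.h.p. So the batch takes $O(1)$ rounds, even if the individual costs are not known in advance.

*Proof of Lemma 9.* Write $t_i=A_j(i)$ and $I=\lambda_j(\ell)\ge1$. By induction on $j$, we have $A_j(i+1)\ge2A_j(i)$ for all $j\ge1$. Since $t_I\ge\ell$, it follows that $\sum_{i\ge I}\ell/t_i\le2$.

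Let $X_i$ be the number of nodes of height at least $i$, so $\mathbb EX_i=\ell/t_i$. The walks for index $i$ have total length $\ell$ if $X_i\ge1$, and length zero otherwise. The expected total is at most $\ell(I+2)\le3\ell I$.

Put $p_i=t_i/t_{i+1}$. We claim that for every integer $x\ge1$,

$$\lambda_{j-1}(x)\le t_i+p_ix.$$

For $j=1$ this says $\lceil x/2\rceil\le t_i+x/2$. For $j\ge2$, take $q=\lfloor x/t_{i+1}\rfloor\le p_ix$. Then $A_{j-1}(t_i+q)\ge2^qt_{i+1}\ge x$, which proves the claim. Consequently

$$\lambda_{j-1}(x)(1-p_i)^x\le t_i+p_ix\,e^{-p_ix}\le2t_i.$$

Given $X_i=x\ge1$, the maximum height equals $i$ with probability $(1-p_i)^x$. Use the last bound for $i<I$, and $\lambda_{j-1}(X_i)\le\ell$ for $i\ge I$. This gives

$$\mathbb E[\ell'\lambda_{j-1}(\ell')]=\sum_i\mathbb E\big[X_i\,\lambda_{j-1}(X_i)(1-p_i)^{X_i}\big]\le\sum_{i<I}\frac{\ell}{t_i}\,2t_i+\sum_{i\ge I}\frac{\ell}{t_i}\,\ell\le2\ell I+2\ell\le4\ell I.\qquad∎$$

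*Proof of Theorem 8.* Sorting the adjacency lists turns each tree into its Euler tour, a directed cycle. It suffices to choose a start in each cycle and give every node its start and its distance from it. Roots, parents and subtree sizes then follow in $O(1)$ rounds [23], and Lemma 7 gives the hierarchy.

Each shrinking step below keeps some nodes, and each kept node walks to the next one. We store the original distance between consecutive kept nodes. For each removed node we store its walker and its distance from that walker. A step can then be undone in $O(1)$ rounds. Cycles of length one are finished and set aside.

**Long cycles.** Let $U=S^{1/10}$. Keep each node with probability $U^{-1/2}$, leaving a cycle unchanged if none of its nodes is kept. W.h.p. each walk has length at most $U$, and each cycle longer than $U$ shrinks by a factor of at least $U^{1/2}/2$. The walks have total length $O(n)$. After $O(1/\delta)$ repetitions, all cycles have length at most $U$.

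**Making room.** Let each node flip a coin, and remove it if it shows tails while its predecessor shows heads. By the bounded differences inequality, this removes at least an eighth of the nodes w.h.p. while at least $n^{0.9}$ remain. Since $4^k=n^{o(1)}$, after $O(k)$ repetitions at most $n/4^k$ nodes remain.

**The stages.** Run Algorithm 1 for $j=k,\dots,1$. Let $\Phi_j$ be the sum of $\ell\lambda_j(\ell)$ over the unfinished cycles before stage $j$, and let $\Phi_0$ be the corresponding sum at the end. Initially $\Phi_k\le n\lambda_k(n)/4^k$.

W.h.p. all heights are $O(\log n)$, so we may truncate the walking cost of a cycle at $O(U\log n)$. A cycle contributes at most $U^2$ to $\Phi_{j-1}$. Cycles are independent, there are at most $n$ of them, and $U\le n^{0.1}$. By Lemma 9 and Hoeffding's inequality, w.h.p. stage $j$ has walking cost at most $3\Phi_j+n^{0.9}$, and

$$\Phi_{j-1}\le4\Phi_j+n^{0.9}.$$

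Hence every $\Phi_j$, and the cost of every stage, is $O(n\lambda_k(n))$.

Finally, every remaining node walks around its cycle and takes the smallest identifier as the start. This costs $\sum\ell^2\le2\Phi_0$. We then undo the $O(k)$ shrinking steps. Their retained records occupy $O(n)$ words, since each node is removed only once. ∎

### A.4 Section 5.3

*Proof of Lemma 10.* Give the nodes distinct ranks, to be chosen below. The *search* from $v$ runs Prim's algorithm until it adds a node of smaller rank than $v$, holds $L$ nodes, or exhausts the component. Let $b(v)$ be the largest weight it uses. If it adds a node of smaller rank, call that node $\mathrm{next}(v)$. Otherwise call $v$ a leader. The leader of any node is found by following $\mathrm{next}$. Let $R$ be the set of all edges used by searches.

**Correctness.** Prim's algorithm adds the lightest edge leaving its current set. That edge is in the MSF. One of its sides lies within the current set, and so has fewer than $L$ nodes. In a component with fewer than $L$ nodes, only the node of smallest rank is a leader. This proves item 3 apart from the count of leaders.

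For a leader $v$, we have $\tau(v)=b(v)$ if its search holds $L$ nodes, and $\tau(v)=\infty$ otherwise. For every other node,

$$\tau(v)=\max\{b(v),\tau(\mathrm{next}(v))\}.$$

Indeed, just before the search uses its heaviest edge, it holds exactly $B(v,b(v))$. This set has fewer than $L$ nodes, so $\tau(v)\ge b(v)$. Once edges of weight up to $b(v)$ are present, $v$ and $\mathrm{next}(v)$ lie in the same component. The formula follows, and so following the pointers gives item 1.

For item 2, call $B(v,\tau(v))$ the *pond* of $v$. It is the largest block that contains $v$ and has fewer than $L$ nodes, so the ponds partition the nodes. Repeat each search, now also stopping before any edge of weight at least $\tau(v)$. In each pond, only the node of smallest rank explores the whole pond without meeting a smaller rank.

Its machine builds the merge tree of the pond and a linear-size, constant-time structure for lowest common ancestors [13]. It writes these to the DHT, with a pointer from each node of the pond. For $t\le\tau(u)$ and $v\ne u$, we have $v\in B(u,t)$ exactly when $u$ and $v$ share a pond and their lowest common ancestor has weight below $t$.

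**Expected cost.** Suppose first that the ranks are independent and uniform in $[0,1]$. The order in which Prim's algorithm visits nodes does not depend on ranks. A node has the smallest rank among the first $j$ nodes of its search with probability $1/j$. So a search takes $O(\log L)$ steps in expectation, each with $O(1)$ reads. A node in a component with at least $L$ nodes is a leader with probability $1/L$.

To bound a pointer chain, reveal ranks as its successive searches meet them. Let $x_i$ be the rank after $i$ hops, with $x_i=0$ if the chain has already ended. All ranks revealed so far are at least $x_i$. The next node of the chain, if it exists, is therefore new, and its rank is uniform in $[0,x_i]$. Hence $\mathbb Ex_i\le2^{-i}$. Given the past, another hop occurs with probability at most $Lx_i$. Thus

$$\Pr[\text{more than }i\text{ hops}]\le L2^{-i}.$$

A chain has $O(\log L)$ hops in expectation, and w.h.p. all chains have $O(\log n)$ hops.

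**Choosing the ranks.** Different searches can be strongly correlated, so we test the ranks before using them. Cap chains at $C\log n$ hops, for a large constant $C$. A capped chain examines $O(L\log n)$ ranks. The estimates above therefore also hold for an $O(L\log n)$-wise independent hash function with a sufficiently large polynomial range. Such a function has a seed of $O(L\log n)$ words and w.h.p. has no collisions. Define

$$c(v)=\frac{\text{search steps}+\text{hops}}{\log L}+L\cdot\mathbf 1[v\text{ is a leader whose search holds }L\text{ nodes}].$$

Then $\mathbb Ec(v)=O(1)$ and $c(v)=O(L+\log n)$. By Markov's inequality, the average of $c$ over all nodes is $O(1)$ with probability at least $1/2$.

One machine draws $O(\log n)$ hash functions. For each, it estimates the average to within $1$ from $O((L+\log n)^2\log n)$ random nodes. Evaluating one $c(v)$ takes $O(L\log n)$ reads, so the machine uses $L^3\,\mathrm{polylog}\,n=o(S)$ reads in all. It publishes the seed with the smallest estimate.

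W.h.p. the true average for this seed is $O(1)$, and no chain reaches the cap. The searches and chains then cost $O(N\log L)$ in total, and the large components have $O(N/L)$ leaders. The scheduling fact completes the proof. ∎

The vertices that share a leader need not induce a connected subgraph. The next lemma shows that identifying them is still safe.

**Lemma 13.** *Let $R\subseteq\mathrm{MSF}(G)$. Obtain $G^*$ by identifying groups of vertices, each contained in one component of $R$. Then $\mathrm{MSF}(G)=R\cup\mathrm{MSF}(G^*)$.*

*Proof.* An edge outside $\mathrm{MSF}(G)$ has its endpoints connected by lighter edges, and this remains true in $G^*$. An edge $e\in\mathrm{MSF}(G)\setminus R$ is the lightest edge across the cut obtained by deleting it from the MSF. No edge of $R$ crosses that cut, so no group does. The cut survives in $G^*$, and therefore $e\in\mathrm{MSF}(G^*)$. ∎

*Proof of Lemma 11.* Let $p=1/\sqrt K$. W.h.p. $H$ has $O(pM)$ edges. Then $\widehat H$ has $O(M/\sqrt K)$ nodes, and Lemma 10 applies because $\log L\le\sqrt K$.

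The block $B_H(u,w(e))$ has $H$-volume below $L$ exactly when $w(e)\le\tau(u)$ in $\widehat H$. In that case, item 2 of Lemma 10 tells us whether it contains $v$. So step 3 takes $O(1)$ reads per edge.

We bound the size of $G'$ by the argument of [16]. Reveal the sample in increasing order of weight. Call an edge *useful* if its endpoints are not yet connected in $H$. This is decided before its own coin is flipped. Each useful edge is sampled with probability $p$, and fewer than $M/K$ useful edges can be sampled, since they form a forest. By a Chernoff bound, there are w.h.p. $O(M/(Kp))=O(M/\sqrt K)$ useful edges. Every edge added in step 3 is useful. So $\widehat{G'}$ also has $O(M/\sqrt K)$ nodes, and Lemma 10 applies again.

Next we show that every output edge $g$ lies in $\mathrm{MSF}(G)$. In $G'$, it is the lightest edge leaving a vertex set $B$ of $G'$-volume below $L$. Suppose a lighter edge $e=uv$ of $G$ has $u\in B$ and $v\notin B$. Since $H\subseteq G'$, the block $B_H(u,w(e))$ lies inside $B$. It therefore omits $v$ and has $H$-volume below $L$. Step 3 then puts $e$ in $G'$, a contradiction. So $g$ is also the lightest edge of $G$ leaving $B$. Lemma 13 now gives the statement about the MSF.

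The same argument, with $w(g)$ replaced by $\infty$, shows that a component of $G'$ of volume below $L$ is a whole component of $G$. Step 5 collapses and deletes it. The other components have $O(M/(L\sqrt K))$ leaders, which is at most $M/L$ when $K_0$ is large enough. ∎

*Proof of Theorem 5.* Multiply $M$ by $K_0$, so that $K=M/n\ge K_0$. While $K<S^{1/5}$, run Algorithm 2 and replace $K$ by $L$. For large $K_0$, two phases raise $K$ to at least $\min\{2^K,S^{1/5}\}$. So after $O(1+\log^*n-\log^*(M/n))$ phases, at most $M/S^{1/5}$ vertices remain.

We finish as in [4]. Keep only the lightest edge between each pair of vertices, and sort each adjacency list by weight. Let $t=\lfloor S^{1/10}\rfloor$. From every vertex, run Prim's algorithm until it holds $t$ vertices or exhausts its component, and output the edges used. Each search takes $O(t^2)$ reads, since every edge it skips has both ends among the visited vertices. The total cost is $O(M)$.

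Components with fewer than $t$ vertices are now finished. Mark each other vertex with probability $C\log n/t$. W.h.p. every search contains a marked vertex, and we identify each unmarked vertex with a marked vertex in its search. Lemma 13 applies, and the number of vertices drops by a factor of $\Omega(t/\log n)$. After $O(1/\delta)$ repetitions we have the MSF.

It remains to apply Theorem 8 to the MSF, which gives the components and the hierarchy. If $M\ge n\log^*n$, take $k=\min\{2,\alpha(n)\}$, which costs $O(1)$ rounds. Otherwise take $k=\alpha(n)$. In that case $1+\log^*n-\log^*(M/n)=\Omega(\log^*n)$, so the additional $O(\alpha(n))$ rounds are within the stated bound. A union bound over all steps completes the proof. ∎
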